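\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\vars}{\operatorname{vars}}
\newcommand{\comp}{\operatorname{comp}}
\newcommand{\mgu}{\operatorname{mgu}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\rul}[1]{\medskip\noindent\textbf{#1}\quad}

\title{A Shortest-Watch-List Strategy for First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the first-order two-watched literal scheme of Briefs et al., a watch on a
non-ground literal never moves. It has to be placed before the trail literals
that determine its cost are known. We ask how many clause instances this forces
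for a fixed non-ground clause and a run with $n$ different trail literals.
The answer is governed by an exponent $\pi$, defined by fractional covers of the
factors of the clause. In the worst case $\Omega(n^{\pi})$ instances are
necessary, provided $\pi$ is attained at a factor that is not a tautology.
If new instances are not required to inherit a watch from their parent, then
preferring ground literals and otherwise taking the shortest watch list creates
only $\Oh(n^{\pi}\log n)$ instances. For the unchanged calculus, a variant of
this strategy creates $\Oh(n^{\pi+1}\log n)$ instances, and no smaller constant
can replace the additive $1$ for all clauses. Both upper bounds allow function
symbols, factoring and arbitrary backtracking.
\end{abstract}

\section{Introduction}

SAT solvers find propagations and conflicts by watching two literals of each
clause~\cite{chaff}. A poorly placed watch does little harm there: when its
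literal becomes false, the clause is visited once and the watch can move on.

Briefs et al.~\cite{twfo}, refining~\cite{paar}, lift the scheme to first-order
clauses and ground trails. Their calculus TWFO creates a new clause instance
whenever a trail literal falsifies an instance of a watched literal. The watch
itself stays, because a non-ground literal is never false. They use the number
of instances as a measure of cost that does not depend on the implementation.
Their termination proof bounds it by $\Oh(n^m)$ for a clause of fixed length $m$
and a fixed trail of length $n$. Which unassigned literal to watch is left open.

This choice matters. Suppose that the clause
\[
  \neg R(x,y)\lor\neg S(y,z)\lor\neg T(x,z)\lor Q
\]
watches $\neg R(x,y)$ and $Q$, and that $R(a_1,b),\dots,R(a_s,b)$ enter the
trail. The $i$-th new instance must commit to $\neg S(b,z)$ or to
$\neg T(a_i,z)$, and so far the trail matches neither. If all instances take
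$\neg S(b,z)$, then the literals $S(b,d_1),\dots,S(b,d_s)$ cause $s^2$ further
instances. If each instance takes the literal with fewer watchers, at most one
takes $\neg S(b,z)$, and the same literals cause at most $s$.

We show that spreading the watches in this way is close to optimal in the worst
case. To a non-ground clause $C$ we assign a \emph{propagation exponent} $\pi$.
For fixed $C$, and with $n$ the number of different literals that ever appear on
the trail, the results are as follows.
\begin{itemize}
\item Every strategy needs $\Omega(n^\pi)$ instances on some trail, if $\pi$ is
attained at a factor of $C$ that is not a tautology (Lemma~\ref{lem:lower}).
\item TWFO makes a new instance inherit one watch from its parent. Without this
side condition, the shortest-watch-list strategy creates $\Oh(n^\pi\log n)$
instances in every run (Theorem~\ref{thm:main}).
\item In TWFO as published, a strategy that also balances pairs of watches
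creates $\Oh(n^{\pi+1}\log n)$ instances in every run (Theorem~\ref{thm:main}).
For each $\varepsilon>0$ there is a clause on which all strategies need
$\Omega(n^{\pi+1-\varepsilon})$ in the worst case (Lemma~\ref{lem:inherit}).
\item Fixed literal orders, random choice, and choosing the literal with the
fewest matches on the trail admit no such bound. For each $r$ they need
$\Omega(n^r)$ instances on certain clauses with $\pi$ arbitrarily close to $1$
(Lemma~\ref{lem:blind}).
\end{itemize}
The two strategies only maintain counters. They know neither $\pi$ nor the final
value of $n$.

The closest earlier work concerns relational joins. Fractional covers bound the
size of a join~\cite{gm}. Atserias, Grohe and Marx~\cite{agm} show that the bound
is tight and that fixed plans of binary joins can be far from it. Our lower
bounds adapt their constructions. Worst-case optimal join
algorithms~\cite{nprr,lftj} meet the bound, also under insertions~\cite{delta},
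but they extend a partial result by inspecting the relations that remain to be
joined. Partitioning methods~\cite{panda,split} compute degrees in completely
known relations. A watch, in contrast, is fixed when those relations may still be
empty. The same difficulty arises for eddies, which route tuples individually
through binary joins~\cite{eddies}. It has been called the burden of history,
and was addressed by migrating stored tuples~\cite{stairs}. To our knowledge, it
was not known that irrevocable online choices come within a logarithmic factor of
the fractional cover bound, even for plain joins (Corollary~\ref{cor:join}). Our
proof combines that bound with the layering argument of Azar, Naor and
Rom~\cite{anr} for greedy load balancing.

Section~\ref{sec:prelim} recalls the calculus and the cover bound.
Section~\ref{sec:problem} defines $\pi$ and proves the general lower bound,
Section~\ref{sec:blind} treats the baseline strategies, and
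Section~\ref{sec:short} presents and analyzes the new ones.
Section~\ref{sec:compare} determines the cost of inheritance and specializes the
result to joins. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

We work in first-order logic without equality, with an unlimited supply of
constants. Clauses are multisets of literals, and set notation applied to a
clause ignores repetitions. We write $\comp(L)$ for the complement of $L$ and
$\vars(Z)$ for the variables of $Z$. A literal or clause $Z$ \emph{generalizes}
each $Z\sigma$. A \emph{tautology} is a clause that contains a literal and its
complement. The function $\mgu$ returns an idempotent most general unifier
$\theta$ without fresh variables, so $\theta\sigma=\sigma$ for every unifier
$\sigma$.

A \emph{trail} $M$ is a consistent sequence of ground literals. A literal $L$ is
\emph{true} if $L\in M$, \emph{false} if $\comp(L)\in M$, and \emph{unassigned}
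otherwise. In particular, non-ground literals are unassigned.

\paragraph{The Calculus.}
TWFO~\cite{twfo} keeps a set $O$ of triples $(D;L_1;L_2)$. We call $D$ a
\emph{stored instance} and $L_1,L_2\in D$ its \emph{watches}. The two watches
are interchangeable, and stored instances are never deleted. To \emph{select a
watch next to} $p$, where $p$ is the other watch or $\bot$ if there is none yet,
one takes a literal of $D$ different from $p$: a true one if possible, otherwise
an unassigned one, otherwise the one falsified last. If $D$ has no literal
different from $p$, then $p$ is watched twice. Three rules act on stored
instances.

\rul{CreateInstance}
If $(D;L_1;L_2)\in O$, the substitution $\sigma$ has domain $\vars(L_1)$, the
literal $L_1\sigma$ is false, and $D\sigma$ is not stored, then store $D\sigma$.

\rul{FactorizeWatched}
If $(D;L_1;L_2)\in O$, $\sigma=\mgu(L_1,L_2)$, and $D\sigma$ has two different
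literals and is not stored, then store $D\sigma$.

\rul{UpdateWatched}
If $(D;L_1;L_2)\in O$, $L_1$ is false, $L_2$ is not true, and some literal of $D$
other than $L_1,L_2$ is not false, then replace $L_1$ by a watch selected next to
$L_2$.

\medskip\noindent
In the first two rules, $D\sigma$ \emph{inherits} $L_2\sigma$ as its first watch
unless $L_2\sigma$ is false, in which case the first watch is selected. The
second watch is then selected next to the first. A state is \emph{saturated} if
none of the three rules applies. The other rules of~\cite{twfo} report
propagations and conflicts, change the trail, or add clauses.

By \emph{free TWFO} we mean the calculus in which nothing is inherited and both
watches of a new instance are selected. Lemma~\ref{lem:needed} below shows that
it still finds the propagating and false instances. It also keeps the invariant
that makes backtracking cheap in~\cite{twfo}: a new instance watches a false
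literal only if all its unwatched literals were falsified earlier.

\paragraph{Fractional Covers.}
A \emph{fractional cover} of a finite set $B$ of literals assigns weights
$w_L\ge0$ to its literals such that, for each $x\in\vars(B)$, the literals
containing $x$ have total weight at least $1$. Let $\rho(B)$ be the least total
weight of a fractional cover. By linear programming duality, $\rho(B)$ is also
the maximum of $\sum_x y_x$ over all $y\ge0$ with $\sum_{x\in\vars(L)}y_x\le1$
for every $L\in B$.

\begin{lemma}[Cover Bound {\cite{gm}, \cite[Lemma~2]{agm}}]\label{lem:agm}
Let $w$ be a fractional cover of $B$, and let $\Sigma$ be a finite non-empty set
of maps from $\vars(B)$ to terms. Then
\[
  |\Sigma|\le\prod_{L\in B}\bigl|\{L\sigma\mid\sigma\in\Sigma\}\bigr|^{w_L}.
\]
\end{lemma}

\noindent
This is the bound for relational joins, since $L\sigma$ determines $\sigma$ on
$\vars(L)$. The terms serve only as values and need not be ground.

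\section{Choosing the Watched Literals}

We first determine how many instances are unavoidable, then show that the
obvious strategies create many more, and finally give strategies that close most
of the gap.

\subsection{Problem Statement}\label{sec:problem}

Fix a clause $C$ with $m$ literals. A \emph{run} starts with an arbitrary trail
and with $C$ as the only stored instance. It interleaves the three rules with
appending and removing trail literals, in any order. Every run in the sense
of~\cite{twfo}, restricted to the descendants of one initial or learned clause,
is of this form. Upper bounds for a clause set therefore follow by summation.

Let $U$ be the set of literals that are false at some point of the run, and let
$n=\max(2,|U|)$. A \emph{strategy} resolves the choices that the rules leave
open. We want to keep the final value of $|O|$ small as a function of $n$.
Constants hidden by $\Oh$ and $\Omega$ depend on $C$ only. We assume that $C$ is
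non-ground and has two different literals, since otherwise $|O|\le n+1$, and that
its initial watches are different.

\subsubsection*{Problem Complexity}

In a propagating instance, some literals of $C$ collapse to the propagated
literal and all others are false. This suggests the following exponent.

\begin{definition}[Propagation Exponent]
For a unifiable set $X\subseteq C$, let $\theta_X$ be its most general unifier
and let $B_X=C\theta_X\setminus X\theta_X$. The empty set is allowed, with
$\theta_\emptyset$ the identity. The \emph{propagation exponent} of $C$ is
$\pi=\pi(C)=\max_X\rho(B_X)$.
\end{definition}

\noindent
Since $C$ is non-ground, $\pi\ge\rho(C)\ge1$.

\begin{example}\label{ex:family}
For $\neg P(x)\lor\neg Q(y)\lor R(x,y,z)\lor R(x,y,a)$ we have $\rho(B_X)=1$
whenever $|X|\le1$. Unifying the last two literals leaves
$B_X=\{\neg P(x),\neg Q(y)\}$, so $\pi=2$. Thus factoring can raise the exponent.

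Long clauses can have a small exponent. For $r\ge2$ and $m\ge r+2$, take a
variable $x_S$ for each $S\subseteq\{1,\dots,m\}$ with $|S|=r-1$, and let
\[
  C_{m,r}=L_1\lor\dots\lor L_m,\qquad L_i=\neg R_i\bigl((x_S)_{S\not\ni i}\bigr),
\]
with different predicates $R_i$. These clauses are modelled on the queries
of~\cite[Theorem~7]{agm}. No two literals are unifiable, and among any $m-1$
literals each variable occurs in at least $m-r$. Giving each of these literals
weight $1/(m-r)$ shows that $\pi(C_{m,r})\le(m-1)/(m-r)$.
\end{example}

\noindent
The next lemma is the completeness argument of~\cite{twfo}, in a form that
covers both calculi.

\begin{lemma}[Necessary Instances]\label{lem:needed}
Consider a saturated state of TWFO or free TWFO. Let $E$ be an instance of $C$
with no true literal, at least one false literal, and at most one unassigned
literal up to repetition. Then there are a stored instance $D$ and a substitution
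$\lambda$ with $D\lambda=E$, such that $L\in D$ is false whenever $L\lambda$ is
false.
\end{lemma}

\begin{proof}
Among the stored instances that generalize $E$, take $D$ with the fewest
variables, and let $D\lambda=E$. No literal of $D$ is true.

Suppose that a watch $L$ is non-ground and $L\lambda$ is false. As CreateInstance
does not apply, the result of applying $\lambda$ to the variables of $L$ in $D$
is stored. It generalizes $E$ and has fewer variables, a contradiction. Hence
each watch is false or is mapped to the unassigned literal of $E$.

Suppose that both watches are mapped to that literal. Then $E$ has two different
literals, and so does every generalization of $E$. The watches are therefore
different and unifiable. As FactorizeWatched does not apply, the factor is
stored. Again it generalizes $E$ and has fewer variables, a contradiction.

So one watch is false. As UpdateWatched does not apply, all unwatched literals
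are false as well.
\end{proof}

\noindent
The product construction of~\cite[Lemma~4]{agm} now gives a lower bound for all
strategies.

\begin{lemma}[Lower Bound]\label{lem:lower}
Suppose that $\pi=\rho(B_X)$ for some $X$ such that $C\theta_X$ is not a
tautology. For every $n\ge m$ there is a trail of at most $n$ literals such that
every saturated state with this trail, in either calculus, has
$|O|=\Omega(n^\pi)$.
\end{lemma}

\begin{proof}
Let $s=\lfloor n/m\rfloor$ and let $y$ be an optimal dual solution for $B_X$.
Give each $x\in\vars(B_X)$ its own pool of $\lfloor s^{y_x}\rfloor$ fresh
constants. Let $\Gamma$ consist of the substitutions with domain $\vars(B_X)$
that send each variable into its pool. Then $|\Gamma|=\Omega(n^\pi)$. Let $M$
list the literals $\comp(L\gamma)$ with $L\in B_X$ and $\gamma\in\Gamma$. Each
$L$ contributes at most $s$ literals.

Replacing every fresh constant by its variable maps $L\gamma$ back to $L$, for
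all $L\in C\theta_X$. Since $C\theta_X$ is not a tautology, it follows that $M$
is consistent and that no literal of $C\theta_X\gamma$ is true. It also follows
that the false literals of $C\theta_X\gamma$ are exactly those of $B_X\gamma$. By
Lemma~\ref{lem:needed}, some stored instance has exactly these false literals.
Different $\gamma$ give different sets $B_X\gamma$, because they use different
sets of fresh constants.
\end{proof}

\subsection{Baseline: Term-Blind Strategies}\label{sec:blind}

Call a strategy \emph{term-blind} if it is not shown any terms. It sees the
predicate symbols and signs, which literals are ground, true or false, which
trail literals falsify an instance of which stored literals, and the earlier
steps of the run described in this way. It may use randomness. Fixed literal
orders and random choice are term-blind. So is taking the literal with the fewest
matches on the trail, with ties broken by position or at random.

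\begin{lemma}[Term-Blind Strategies]\label{lem:blind}
Let $C=C_{m,r}$, and fix a term-blind strategy for either calculus that saturates
after every trail change. For every $s\ge1$ there is a trail of $n=rs$ literals
such that appending them one by one creates $\Omega(n^r)$ instances in
expectation, although $C$ neither propagates nor has a false instance.
\end{lemma}

\begin{proof}
Choose a uniformly random sequence $i_1,\dots,i_r$ of different indices, and put
$S_k=\{i_1,\dots,i_r\}\setminus\{i_k\}$. Among $L_{i_1},\dots,L_{i_r}$, only
$L_{i_k}$ contains $x_{S_k}$. In phase $k=1,\dots,r$, append the $s$ atoms
obtained from $\comp(L_{i_k})$ by sending $x_{S_k}$ to one of the constants
$d_1,\dots,d_s$ and all other variables to a constant $e$. At least two
predicates never appear on the trail, so there is no propagation and no conflict.

Any choice of at most one atom from each phase can be matched simultaneously.
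Every stored instance arises from such a choice, and different choices give
different instances. If $F$ is the set of matched indices, $|F|\le r-1$ and
$i\notin F$, then there is a variable $x_S$ with $F\subseteq S$ and $i\notin S$.
It keeps the $i$-th literal non-ground. Before phase $r$, every unmatched literal
is thus non-ground and matches all trail atoms with its predicate. Consequently,
for $k<r$, the index $i_{k+1}$ is uniform among the remaining indices, even
conditioned on $i_1,\dots,i_k$ and on all decisions up to the end of phase $k$.

Let $Y_k$ count the stored instances with $k$ matched literals after phase $k$,
so $Y_0=1$. For $k<r$, each of them watches two of its $m-k$ non-ground literals.
With probability at least $2/m$ one of these has index $i_{k+1}$, and then all
$s$ extensions of the instance are stored after phase $k+1$. Hence
$\mathbb E[Y_{k+1}]\ge(2s/m)\,\mathbb E[Y_k]$ and $\mathbb E[Y_r]\ge(2s/m)^r$.
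Some fixed sequence of indices attains at least this expectation.
\end{proof}

\noindent
For fixed $r$, the exponent $\pi(C_{m,r})$ tends to $1$ as $m$ grows. So no
function of $\pi$ bounds the exponent of term-blind strategies.

\subsection{A Shortest-Watch-List Strategy}\label{sec:short}

We define the strategy \emph{ShortList} for free TWFO and the strategy
\emph{ShortPair} for TWFO. They share their selection rule and most of their
analysis.

\subsubsection*{The Strategy State}

There is a counter $\alpha(q)$ for each non-ground literal $q$, and a counter
$\beta(p,q)$ for each ordered pair of non-ground literals. Literals are compared
syntactically. The counters belong to the clause $C$, start at $0$, and never
decrease. We put $\beta(p,q)=0$ if $p$ is ground or $\bot$. The \emph{cost} of
$q$ next to $p$ is $\max(\alpha(q),\beta(p,q))$.

\subsubsection*{The Strategy Rules}

\noindent\textbf{Select}\quad
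When an unassigned literal is to be selected next to $p$, take a ground one if
possible. Otherwise take a non-ground literal $q\ne p$ of least cost. Ties are
broken arbitrarily.

\medskip\noindent
A \emph{pick} is the installation of a non-ground watch other than by
inheritance. The initial watches of $C$ may be arbitrary. We regard them as
installed one after the other, so the non-ground ones are picks of cost $0$.
After a pick of $q$ next to $p$, the counters change as follows.

\rul{ShortList}
Add $1$ to $\alpha(q)$.

\rul{ShortPair}
Add $1/\nu$ to $\alpha(q)$, where $\nu$ is the value of $n$ for the run so far.
If $p$ is a non-ground literal, also add $1$ to $\beta(p,q)$.

\medskip\noindent
Under ShortList the cost of $q$ is simply the length of its watch list, that is,
the number of stored instances that watch $q$. Under ShortPair the pair counters
have more weight, because two watches that occur together later produce inherited
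watches.

\subsubsection*{Properties}

A non-ground watch is never replaced, and an inherited watch is always the first
watch of its instance. Hence an instance makes at most two picks, and if it
watches two non-ground literals, then one of them was picked next to the other.
The following lemma collects what we need to know about terms and factoring.

\begin{lemma}[Shapes]\label{lem:shape}
There is a constant $c$, depending only on $C$, such that in every run of either
calculus:
\begin{enumerate}
\item At most $c$ instances arise from a given stored instance by zero or more
applications of FactorizeWatched.
\item For every set $G$, at most $c$ stored instances $D$ satisfy $D\cap U=G$.
In particular, $|O|\le c(n+1)^m$.
\item Every literal $K$ is generalized by at most $c$ different literals that
occur in stored instances.
\end{enumerate}
\end{lemma}

\begin{proof}
Each application of CreateInstance or FactorizeWatched reduces the number of
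different non-ground literals. So every stored instance is derived from $C$ in at
most $m$ steps.

\smallskip\noindent
1. A factoring step has at most $m^2$ possible results.

\smallskip\noindent
2. We may assume $|G|\le m$. A literal falsified by a CreateInstance step lies in
$U$ and remains in all descendants. In the derivation of $D$ it thus lies in $G$.
So each step has at most $m|G|+m^2\le2m^2$ possible results. Finally, $U$ has at
most $(n+1)^m$ subsets of size at most $m$.

\smallskip\noindent
3. The substitution accumulated along a derivation is a most general unifier of a
system of equations $L\doteq L'$ and $L\doteq K'$, with $L,L'\in C$ and $K'$
ground. Solve the equations of the first kind first. This gives one of boundedly
many substitutions $\theta$. The remaining equations are solved by a substitution
$\gamma$ that replaces some variables by ground terms. Most general unifiers are
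unique up to renaming, so each literal of a stored instance is a variant of some
$L\theta\gamma$. If $L\theta\gamma$ generalizes $K$, the ground terms inserted by
$\gamma$ can be read off from $K$. The literal $L\theta\gamma$ is then determined
by $K$, by $L\theta$, and by the set of replaced variables. It has boundedly many
variants in stored instances, since these use only variables of $C$.
\end{proof}

\noindent
A pick is expensive only if all its alternatives are expensive too. The next
lemma shows that few instances can be in this position. It is essential that the
bound is linear in the number of expensive literals and pairs.

\begin{lemma}[Blocked Instances]\label{lem:blocked}
Let $t\ge n$. Let $I$ be a set of non-ground literals and $J$ a finite set of
pairs of non-ground literals, and write $J_p=\{q\mid(p,q)\in J\}$. Assume
$|I|\le t$ and $|J_p|\le t$ for all $p$. For a stored instance $D$ and
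$p\in D\cup\{\bot\}$, call $(D,p)$ \emph{blocked} if $D\setminus\{p\}$ contains a
non-ground literal and
\[
  D\setminus\{p\}\subseteq U\cup I\cup J_p .
\]
Then the number of blocked pairs is $\Oh\bigl(t^{\pi-1}(|I|+|J|)\bigr)$.
\end{lemma}

\begin{proof}
For each blocked pair $(D,p)$ fix $\sigma$ with $D=C\sigma$. Let $X=\emptyset$ if
$p=\bot$ or $p\in U$, and let $X=\{L\in C\mid L\sigma=p\}$ otherwise. Then
$\theta_X\sigma=\sigma$. In the first case $B_X\sigma=D$ as sets, and in the
second case $B_X\sigma=D\setminus\{p\}$. In both cases,
\[
  B_X\sigma\subseteq U\cup I\cup J_p
  \qquad\text{and}\qquad
  B_X\sigma\cap U=D\cap U .
\]
Split $B_X$ into $B^0$, $B^1$ and $B^2$, according to whether $L\sigma$ lies in
$U$, in $I$, or in neither. Group the blocked pairs by $(X,B^0,B^1,B^2)$. There
are boundedly many groups, so it suffices to bound one non-empty group.

The restriction of $\sigma$ to $\vars(B_X)$ determines $D\cap U$. By
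Lemma~\ref{lem:shape}.2, at most $c(m+1)$ pairs of the group share a restriction.
It remains to count restrictions.

Take an optimal fractional cover of $B_X$, and let $w_i$ be the total weight of
$B^i$. Then $w_0+w_1+w_2\le\pi$. For any member of the group, $B_X\sigma$ is
non-ground, so $z\sigma$ is non-ground for some $z\in\vars(B_X)$. No literal of
$B^0$ contains $z$. Since $z$ is covered,
\[
  w_1+w_2\ge1 .
\]
If $w_2\le1$, Lemma~\ref{lem:agm} bounds the number of restrictions by
\[
  t^{w_0}|I|^{w_1}|J|^{w_2}
  \le t^{w_0+w_1+w_2-1}\,|I|^{1-w_2}|J|^{w_2}
  \le t^{\pi-1}(|I|+|J|),
\]
where $0^0=1$. If $w_2>1$, apply Lemma~\ref{lem:agm} separately for each $p$ that
occurs in the group. The number of restrictions for this $p$ is at most
\[
  t^{w_0+w_1}|J_p|^{w_2}\le t^{\pi-1}|J_p| ,
\]
and the sum over $p$ is at most $t^{\pi-1}|J|$.
\end{proof}

\noindent
For the rest of this subsection, fix a finite run of free TWFO under ShortList or
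of TWFO under ShortPair. Counters refer to the end of the run unless stated
otherwise. Let $H$ be the maximum of $1$ and all counters. We first bound the
size of the state in terms of $H$.

\begin{lemma}[Counters Bound Instances]\label{lem:count}
Under ShortList $|O|=\Oh(nH)$, and under ShortPair $|O|=\Oh(n^2H)$. Under both
strategies,
\[
  \sum_q\alpha(q)=\Oh(nH)
  \qquad\text{and}\qquad
  \sum_q\beta(p,q)=\Oh(nH)\ \text{ for every }p .
\]
\end{lemma}

\begin{proof}
For a literal $K$, let $\Lambda(K)$ be the number of stored instances with a
non-ground watch that generalizes $K$. CreateInstance only applies to a
non-ground watch, as its result must be new. An application is therefore
determined by the false literal $K\in U$, an instance counted by $\Lambda(K)$,
and one of its two watches. With Lemma~\ref{lem:shape}.1 we obtain
\begin{equation}\label{eq:size}
  |O|\le c\Bigl(1+2\sum_{K\in U}\Lambda(K)\Bigr).
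\end{equation}

\smallskip\noindent
\emph{ShortList.} Lemma~\ref{lem:shape}.3 gives $\Lambda(K)\le cH$, so
$|O|=\Oh(nH)$. Moreover, $\sum_q\alpha(q)\le2|O|$ and all pair counters are zero.

\smallskip\noindent
\emph{ShortPair.} Two different non-ground literals $L_1,L_2$ are watched
together by at most $\beta(L_1,L_2)+\beta(L_2,L_1)\le2H$ instances. We bound
$\Lambda(K)$ by distinguishing how a non-ground watch $q$ that generalizes $K$
was installed.
\begin{itemize}
\item It was picked. There are at most $c$ such literals $q$, and each was picked
at most $n\,\alpha(q)\le nH$ times.
\item It was inherited in CreateInstance, so $q=L_2\sigma$ for a parent
$(D;L_1;L_2)$. The watches of the parent are different and non-ground. The
literal $L_2$ generalizes $K$, and $L_1$ generalizes $K'=L_1\sigma\in U$. The new
instance is determined by $K'$, $L_1$ and the parent. This gives at most
$n\cdot c^2\cdot2H$ instances.
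\item It was inherited in FactorizeWatched, so $q=L_1\sigma=L_2\sigma$. The
watches of the parent are different and non-ground, and both generalize $K$. This
gives at most $c^2\cdot2H$ parents, each with at most $c$ factors.
\end{itemize}
Thus $\Lambda(K)=\Oh(nH)$ for every literal $K$, ground or not. By
\eqref{eq:size} we have $|O|=\Oh(n^2H)$. Also
$\sum_q\beta(p,q)\le\Lambda(p)=\Oh(nH)$ for non-ground $p$.

Finally, let $s_j$ be the number of picks made while $\nu\le j$, so $s_1=0$. The
bound on $|O|$ applies to every prefix of the run, and counters do not decrease.
Hence $s_j=\Oh(j^2H)$, and
\[
  \sum_q\alpha(q)=\sum_{j=2}^{n}\frac{s_j-s_{j-1}}{j}
  =\frac{s_n}{n}+\sum_{j=2}^{n-1}\frac{s_j}{j(j+1)}=\Oh(nH). \qedhere
\]
\end{proof}

\noindent
Lemma~\ref{lem:count} implies that only $\Oh(n)$ literals have a counter of at
least $H/2$, however large $H$ is. Above that height, the expensive literals can
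thus be treated like a trail of length $\Oh(n)$, and Lemma~\ref{lem:blocked}
applies. A layering argument as in~\cite{anr} then bounds $H$.

\begin{lemma}[Balanced Counters]\label{lem:balance}
$H=\Oh(n^{\pi-1}\log n)$.
\end{lemma}

\begin{proof}
For real $h\ge H/2$ let
\[
  I(h)=\{q\mid\alpha(q)\ge h\},\qquad J(h)=\{(p,q)\mid\beta(p,q)\ge h\}.
\]
By Lemma~\ref{lem:count} there is $t\ge n$ with $t=\Oh(n)$ such that
$|I(h)|\le t$ and $|J(h)_p|\le t$ for all these $h$ and all $p$. For $h\ge0$,
define the excess above height $h$ as
\[
  \Phi(h)=\sum_q\max(\alpha(q)-h,0)+\sum_{p,q}\max(\beta(p,q)-h,0).
\]

Let $h\ge H/2+1$. A pick raises at most two counters by at most $1$ each, so it
contributes at most $2$ to $\Phi(h+1)$. Suppose that a pick in $D$ next to $p$
contributes at all. Then its cost exceeded $h$, so it is not an initial watch and
was made by Select. As a non-ground literal was selected, all ground literals of
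$D\setminus\{p\}$ were false at that time, and they lie in $U$. As the cost was
minimal, all non-ground literals of $D\setminus\{p\}$ had cost above $h$, and
they lie in $I(h)\cup J(h)_p$. So $(D,p)$ is blocked with respect to $I(h)$ and
$J(h)$. Each instance makes at most two picks. By Lemma~\ref{lem:blocked} there
is therefore $A=\Oh(n^{\pi-1})$, independent of $h$, with
\[
  \Phi(h+1)\le A\,\bigl(|I(h)|+|J(h)|\bigr).
\]
Every counter of value at least $h$ contributes at least $1$ to
$\Phi(h-1)-\Phi(h+1)$. Hence $\Phi(h+1)\le A\,(\Phi(h-1)-\Phi(h+1))$, that is,
\[
  \Phi(h+1)\le\Bigl(1-\frac1{A+1}\Bigr)\Phi(h-1).
\]
Apply this for $h=H/2+1,H/2+3,\dots,H/2+2k-1$. By Lemma~\ref{lem:shape}.2 we have
$\Phi(H/2)\le4|O|\le4c(n+1)^m$, so
\[
  \Phi(H/2+2k)\le 4c(n+1)^m\exp\Bigl(-\frac{k}{A+1}\Bigr).
\]
The right-hand side is at most $1$ for some $k=\Oh(n^{\pi-1}\log n)$. Then no
counter exceeds $H/2+2k+1$, and so $H\le4k+2$.
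\end{proof}

\begin{theorem}[Shortest Watch Lists]\label{thm:main}
Let $C$ be a fixed non-ground clause with at least two different literals, and
let $\pi=\pi(C)$.
\begin{enumerate}
\item Every run of free TWFO under ShortList stores $\Oh(n^{\pi}\log n)$
instances, and each non-ground literal is watched by $\Oh(n^{\pi-1}\log n)$ of
them.
\item Every run of TWFO under ShortPair stores $\Oh(n^{\pi+1}\log n)$ instances.
\end{enumerate}
\end{theorem}

\begin{proof}
Combine Lemmas~\ref{lem:count} and~\ref{lem:balance}.
\end{proof}

\noindent
Part~1 matches Lemma~\ref{lem:lower} up to the logarithm whenever the hypothesis
of that lemma holds. The hypothesis disappears if $C$ is not a tautology and one
declines to store tautologies. The maximum defining $\pi$ may then be restricted
to those $X$ for which $C\theta_X$ is not a tautology. Indeed, in
Lemma~\ref{lem:blocked} the clause $C\theta_X$ generalizes a stored instance, and
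the proof of Lemma~\ref{lem:needed} only uses generalizations of the
non-tautology $E$.

\section{Comparison}\label{sec:compare}

We compare the two calculi with each other, and then the strategy ShortList with
join algorithms.

\subsection{The Cost of Inheritance}

The extra factor $n$ in Theorem~\ref{thm:main}.2 comes from the calculus itself.
Even a strategy that knows the whole trail in advance can lose almost this much.

\begin{lemma}[Inheritance]\label{lem:inherit}
Let $m\ge4$ and $C=C_{m,2}$, so that $\pi\le1+1/(m-2)$. For every $s\ge1$ there
is a trail of $n=m(m-1)s$ literals that falsifies no instance of $C$, such that
every saturated state of TWFO with this trail has
\[
  |O|\ge s^2=\Omega\bigl(n^{\pi+1-1/(m-2)}\bigr).
\]
\end{lemma}

\begin{proof}
Write $x_j$ for $x_{\{j\}}$, so $L_i$ contains all variables except $x_i$. For
each ordered pair $i\ne j$ and each $k\in\{1,\dots,s\}$, the trail contains the
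atom obtained from $\comp(L_i)$ by sending $x_j$ to a constant $d_k$ and all
other variables to a constant $e_{\{i,j\}}$.

Suppose that an instance of $C$ is false, and let $V$ be the set of variables
sent into $\{d_1,\dots,d_s\}$. Then $|V\setminus\{x_i\}|=1$ for all $i$. Taking
$x_i\in V$ gives $|V|=2$, and then taking $x_i\notin V$ gives $|V|=1$. So no
instance is false.

Let $L_i$ and $L_j$ be the initial watches of $C$. They never move. In a
saturated state, for each $k$, the instance $D_k$ that matches $L_i$ with the
atom for $(i,j,k)$ is stored. Its only variable is $x_i$. Every stored instance
other than $C$ has at most one variable and produces only ground instances. So
$D_k$ was created from $C$, and through the watch $L_i$, since $L_j$ would bind
$x_i$. It therefore inherited the instance of $L_j$ whose arguments are $x_i$ and
copies of $e_{\{i,j\}}$. This watch matches the $s$ atoms for $(j,i,l)$ with
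$l\in\{1,\dots,s\}$. By saturation, the resulting $s^2$ different ground
instances are stored.
\end{proof}

\noindent
For $m=4$ the clause has four ternary literals. In the worst case TWFO needs
$\Omega(n^2)$ instances under every strategy, whereas free TWFO under ShortList
never needs more than $\Oh(n^{3/2}\log n)$.

\subsection{Join Queries}

A join query can be written as a clause $B$ of negative literals. Its answers are
the instances of $B$ that the database, read as a trail, makes false. An
additional literal that is never assigned occupies one of the two watches.

\begin{corollary}[Joins]\label{cor:join}
Let $B$ be a fixed non-ground clause of negative literals, let $Q$ be a nullary
atom not occurring in $B$, and let $C=B\lor Q$. Suppose that all trails consist
of atoms other than $Q$. Then free TWFO under ShortList stores
$\Oh(n^{\rho(B)}\log n)$ instances. In every saturated state, $C\gamma$ is stored
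whenever $B\gamma$ is false.
\end{corollary}

\begin{proof}
The literal $Q$ is ground and always unassigned, so every pick made by Select is
made next to $Q$. The proof of Lemma~\ref{lem:balance} thus only counts blocked
pairs $(D,Q)$. For these, the proof of Lemma~\ref{lem:blocked} uses $X=\{Q\}$ and
$B_X=B$. So $\rho(B)\ge1$ can replace $\pi$ in both lemmas. The second claim
follows from Lemma~\ref{lem:needed}.
\end{proof}

\noindent
In database terms, an intermediate tuple first waits until its fully instantiated
atoms are present. It then enters, permanently, the least occupied of the hash
buckets in which it could wait for another relation. Up to a logarithmic factor,
the number of intermediate tuples stays within the worst-case output size. Fixed
plans of binary joins do not have this property~\cite[Theorem~7]{agm}.

\section{Conclusion}\label{sec:concl}

In the worst case, little is lost by placing non-ground watches once and without
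knowledge of the future trail. Without inheritance, the shortest watch list gives
$\Oh(n^\pi\log n)$ instances for a fixed clause, and the exponent is optimal when
$\pi$ is attained at a factor that is not a tautology. With inheritance the
exponent $\pi+1$ can still be reached, and the additive $1$ cannot be lowered
uniformly over all clauses.

We do not know whether the logarithm is necessary, nor the best exponent of TWFO
for each individual clause. Our constants grow at least exponentially with the
length of the clause, as one should expect from the NP-hardness of
propagation~\cite{twfo}, and we have not run experiments. ShortList only needs
the lengths of the watch lists of each clause, so it should be easy to test in an
existing implementation.

\end{document}
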